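# Agenda-manipulation in ranking with strategic voters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A committee ranks many alternatives by binding pairwise majority votes, in an order set by a chair who knows nothing about its members' preferences. Curello and Sinander (2023) analysed this problem with non-strategic voters. I show that strategic voting can make the chair far stronger, provided that she commits to a publicly drawn agenda and that the voters know one another's preferences. Suppose that first place matters more to a majority than the order of any $\eta$-fraction of pairs, and that each alternative is beaten by sufficiently many others, a number depending on $\eta$ alone. Then with probability at least $1-\eta$, every equilibrium ranks all but an $\eta$-fraction of pairs as the chair wishes. If voters are lexicographic, no condition on the majority relation is needed for her regret to vanish. With probability tending to one as alternatives become numerous, and ignoring a vanishing fraction of them, she does as well as any fully informed chair could. No such guarantee is available under sincere voting.

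## 1 Introduction

Boards, hiring panels and party executives often have to agree on an order of priority. When they assemble it from pairwise majority votes, and the majority has cycles, the result depends on the sequence of votes. Whoever chairs the meeting therefore has influence. How much does she have if she does not know what the members want?

Curello and Sinander (2023) answered this question for voters whose behaviour does not respond to the agenda. They showed that an uninformed chair can always reach a ranking on which an informed chair could not unambiguously improve. They identified the absence of strategic voting as the chief limitation of their analysis. One might expect strategic voters to weaken the chair, since that is the classical lesson for committees choosing a single alternative (Shepsle and Weingast, 1984).

This paper shows that the opposite happens for two classes of preferences over rankings. The rules of the meeting are those of Curello and Sinander. The chair draws an agenda from a lottery, announces it and is bound by it. The voters know one another's preferences and vote by backward induction.

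The first result concerns committees for which the occupant of first place outweighs any *small* rearrangement of the ranking. Their preferences over large rearrangements are unrestricted, and first place may account for an arbitrarily small share of what is at stake. If every alternative is beaten by sufficiently many others, then the uninformed chair is nearly a dictator: with high probability, almost all pairs are ranked her way in every equilibrium (Theorem 1). This is so even if the voters unanimously oppose her on most pairs.

The reason is that cycles supply an inexhaustible stock of punishments. Whichever alternative is due to come first, the chair can arrange for a further run of defeats to replace it with one that a majority likes less. She also divides her demands into steps so small that no run of defeats is worth this price. Neither device requires her to know who beats whom.

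The second result concerns lexicographic voters and covers *every* majority relation. The difficulty is that the only cycle may be hidden among three unknown alternatives, and a single vote can make it useless. The chair can nevertheless induce the committee to point it out. With high probability, and up to a vanishing fraction of alternatives, she then does as well as any informed chair on all pairs simultaneously (Theorem 2).

Strategic voting is essential here. Against sincere voters, every lottery over agendas gets almost all pairs wrong for some majority relation under which an informed chair would get almost all pairs right (Proposition 2).

### 1.1 Related literature

The closest paper is Curello and Sinander (2023). They discuss strategic voting in a supplement, showing that insincerity cannot give a voter an unambiguously better ranking. The voters here have complete preferences over rankings, and so make trade-offs.

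McKelvey (1976) showed that an informed agenda-setter can lead myopic voters almost anywhere. Miller (1977), Shepsle and Weingast (1984) and Banks (1985) studied what remains possible under strategic voting. Ali, Bernheim, Bloedel and Console Battilana (2023) obtain dictatorship with strategic voters and no commitment, for an informed setter who may propose any complete policy. The chair in this paper does commit, but she is uninformed, and each of her votes irreversibly settles one pair. Xia, Conitzer and Lang (2011) exhibit profiles at which strategic issue-by-issue voting is very sensitive to the order of issues. Ordeshook and Palfrey (1988) and Kleiner and Moldovanu (2017) study voters who are themselves incompletely informed.

Agendas that work for unknown majorities are the subject of the literature on voting trees (Srivastava and Trick, 1996; Fischer, Procaccia and Samorodnitsky, 2011; Horan, 2012). There, a designer may attach any outcome to any number of leaves. Here, each ranking occurs at exactly one leaf.

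I borrow three ideas. Lemma 1 is due to Shepsle and Weingast (1984). Formula (3) adapts the one-against-set tree of Iglesias, Ince and Loh (2014). Enforcing a large outcome with a small penalty, by dividing it into many steps, is the idea of Abreu and Matsushima (1992). Majority cycles here take the place of their fines.

### 1.2 Roadmap

Section 2 gives two applications, §3 sets out the model and §4 discusses it. Theorem 1 is stated and proved in §5. Theorem 2 and the comparison with sincere voting are in §6. The remaining proofs are in the appendices.

## 2 Two applications

Both applications adapt ones in Curello and Sinander (2023). Voter $i$ values candidate $x$ at $u_i(x)\in[0,1]$.

**Hiring.** A job goes to the highest-ranked available candidate. With probability $\varepsilon>0$, everyone is available. Otherwise a uniformly random set of $m\ge2$ candidates is available. A voter's payoff is the expected value of the hire.

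**Party lists.** A party with $n$ candidates wins a uniformly random number of seats, filled from the top of its list. A voter's payoff is the expected total value of those elected, divided by $n$, plus $\varepsilon$ times the value of the candidate who heads the list.

## 3 Environment

The alternatives are $\mathcal X=\{1,\dots,n\}$, where $n\ge3$. The chair's preference is $1\succ\dots\succ n$. A *ranking* is a strict total order $R$ of $\mathcal X$, and $\operatorname{top}R$ is its first alternative. Write $\Delta(R,R')$ for the fraction of the $\binom n2$ pairs on which two rankings disagree. Call $R$ *more aligned* than $R'$ if it agrees with $\succ$ on every pair on which $R'$ does.

### 3.1 Interaction

The chair repeatedly puts an unranked pair to an odd number of voters. The winner is ranked above the loser, and everything implied by transitivity is added. The meeting ends when all pairs are ranked.

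A *history* records the pairs offered and their winners. A *strategy* specifies the next pair after each non-terminal history. It thus defines a binary tree with one leaf for each ranking. An alternative is *undefeated* if it has lost no vote. Any two undefeated alternatives are unranked, and only an undefeated alternative can come first.

The chair chooses a lottery over strategies. The realised strategy is announced before voting begins.

### 3.2 Strategic voting

Each voter has a complete and transitive preference over rankings. Voting is sophisticated in the usual sense (McKelvey and Niemi, 1978). Working backwards, assign an *outcome* to each history in the tree. A terminal history receives its own ranking. Any other history receives the outcome of one of its two successors: the one that a majority strictly prefers if there is one, and either of them otherwise. An *equilibrium outcome* is any ranking that can be assigned in this way to the empty history.

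### 3.3 The voters' preferences

The alternatives are partitioned into *types*. Of any two distinct types, exactly one beats the other. Write $x\mathrel Wy$, and say that $x$ *beats* $y$, if the type of $x$ beats that of $y$. With singleton types, $W$ is the majority will of Curello and Sinander. The chair knows neither the types nor $W$.

**Definition 1.** The committee is *$\eta$-top-minded* if a majority strictly prefers $R$ to $R'$ whenever $\operatorname{top}R$ beats $\operatorname{top}R'$ and $\Delta(R,R')\le\eta$.

**Definition 2.** The committee is *lexicographic* if each voter has a strict preference over alternatives and compares two rankings at the first position where they differ. Types are then singletons, and $W$ is the majority relation over alternatives.

A lexicographic committee has a unique equilibrium outcome under each strategy, determined by $W$. Every majority will arises from some such committee, because every total and asymmetric relation on a finite set is the majority relation of an odd number of strict orders (McGarvey, 1953). *Sincere voting* means that each vote is decided by $W$.

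## 4 Discussion

### 4.1 Top-mindedness

Top-mindedness becomes weaker as $\eta$ falls. Suppose that $u_i$ depends only on type, that each voter's values for distinct types differ by at least $g>0$, and that $W$ is the resulting majority relation. Let voter $i$'s payoff be
$$
\varepsilon\,u_i(\operatorname{top}R)+\Phi_i(R),\qquad\text{where}\quad|\Phi_i(R)-\Phi_i(R')|\le\lambda\,\Delta(R,R'). \tag{1}
$$
The committee is then $\eta$-top-minded for every $\eta<\varepsilon g/\lambda$, whatever $n$ is.

The hiring application has form (1) with $\lambda=\binom m2$, since two rankings hire differently only if they disagree on an available pair. The party-list application has it with $\lambda=1$, since an adjacent swap changes $\Phi_i$ by at most $1/n^2$. So do Kemeny preferences $\Phi_i(R)=-\Delta(R,R_i)$ with an added premium on first place. In each case $\varepsilon$ may be arbitrarily small.

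Lexicographic preferences arise in hiring when values are distinct and each candidate is available independently with probability close enough to one.

### 4.2 Scope

The results are informative when alternatives are numerous. They use the chair's commitment and the voters' complete information. They measure the chair's success over the ranking as a whole: she uses first place as an instrument, and is not promised her favourite there. They do not cover $\varepsilon=0$ in (1).

## 5 Near-dictatorship without information

**Theorem 1.** *There is an absolute constant $C$ such that for every $n$ and $\eta\in(0,1)$, some lottery over strategies has the following property. For every $\eta$-top-minded committee in which each alternative is beaten by at least*
$$
k=C\eta^{-2}\log(2/\eta)
$$
*others, with probability at least $1-\eta$, every equilibrium outcome $R$ satisfies $\Delta(R,\succ)\le\eta$.*

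The lottery depends only on $n$ and $\eta$, and $k$ does not grow with $n$.

**Hiring (continued).** Suppose that three types, with $\lceil k\rceil$ candidates each, form a majority cycle and are preferred by every voter to all other candidates. The others fall into a fixed number of large types, which the voters unanimously order in the opposite way to the chair. Under sincere voting, every strategy ranks these large types as the voters wish. Under strategic voting, with $\eta<\varepsilon g/\binom m2$, the chair very probably reverses them almost entirely. If her own values lie in $[0,1]$, her expected payoff is within $\varepsilon+\bigl(1+\binom m2\bigr)\eta$ of a dictator's.

### 5.1 Plans and spare votes

For types $s$ and $t$, let $s\vee t$ be the one that beats the other, with $t\vee t=t$. A *plan* is a rule for conducting the remainder of the meeting. This subsection assumes the following of every vote in a plan:
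$$
\text{if the two branches lead to top types $s$ and $t$, then the vote leads to top type $s\vee t$.} \tag{2}
$$
For an $\eta$-top-minded committee, (2) holds once all rankings that remain possible are within distance $\eta$ of each other. The top type to which a plan leads is then uniquely determined. Call it the plan's *value*.

The *amendment procedure* on a list $x_1,\dots,x_m$ pits $x_m$ against $x_{m-1}$, the winner against $x_{m-2}$, and so on. To *scan* a list is to read it from the start, retaining each entry that beats all entries retained so far. The retained entries form a *chain*, meaning a list in which each entry beats all earlier ones. No entry of the original list extends this chain.

**Lemma 1** (Shepsle and Weingast, 1984). *Run the amendment procedure on a list of all undefeated alternatives, and then finish the meeting in any way. The value of this plan is the type of the last entry retained in scanning the list.*

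*Proof.* Use induction on $m$, the cases $m\le2$ being clear. Let $c$ end the chain retained from $x_1,\dots,x_{m-2}$. The first vote removes $x_m$ or $x_{m-1}$. Each branch has as its value the type of the survivor if the survivor extends the chain, and the type of $c$ otherwise. An entry that extends the chain beats $c$, which settles the cases in which at most one does. If both do, the scan retains $x_{m-1}$, and retains $x_m$ exactly if it beats $x_{m-1}$. This agrees with (2). ∎

A *spare vote* is a vote between two alternatives that have each lost a vote and won none. Such a pair is unranked, and voting on it does not affect how any two other alternatives are ranked. Given a supply of disjoint such pairs, the chair can let the committee choose between plans.

Write $T\vee T'$ for the plan that holds a spare vote and then follows $T$ or $T'$ according to the result. Its value is obtained by applying $\vee$ to their values. Write $\bigvee$ for a combination of $N$ plans along a fixed balanced tree, which takes at most $\lceil\log_2N\rceil$ spare votes. A plan's *depth* is the largest number of spare votes that it uses on any path.

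**Lemma 2.**

(a) *Any $\vee$-combination of types equals one of its terms. If every term equals or beats $t$, and some term beats $t$, then the combination beats $t$.*

(b) *Let each of $u_2,\dots,u_m$ equal or beat its predecessor. Then*
$$
v\triangleright(u_1,\dots,u_m):=(\cdots((v\vee u_1)\vee u_2)\cdots)\vee u_m
$$
*equals $v$ if $v$ beats every $u_j$, and equals $u_m$ otherwise.*

*Proof.* Part (a) follows by induction on the combination. In (b), the running value becomes $u_j$ at the first $j$ for which $v$ fails to beat $u_j$, and follows the sequence thereafter. ∎

### 5.2 Proof of Theorem 1

Set
$$
L=\lceil8/\eta\rceil,\qquad\delta=1/L,\qquad q=L(1+\lceil\log_2n\rceil),\qquad B=\delta\tbinom n2 .
$$
The theorem is vacuous unless $n>k$. For $C$ large enough, we may therefore assume that $4q+4\le\delta n$. In particular $B\ge1$.

**The lottery.** Let $S$ be the set obtained from $\lceil\delta n\rceil$ independent uniform draws from $\mathcal X$. This is the only randomisation.

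Order the types by the number of alternatives that beat them, fewest first. Among the first $j$ types, one is beaten by at least $(j-1)/2$ of the others. So the $j$th is beaten by at least $\max\{k,(j-1)/2\}\ge k/2+(j-1)/4$ alternatives. The probability that some type is beaten by no member of $S$ is thus at most
$$
\sum_{j\ge1}e^{-\delta(k/2+(j-1)/4)}\le(1+4/\delta)\,e^{-\delta k/2},
$$
which is at most $\eta$ for $C$ large. Assume henceforth that every alternative is beaten by a member of $S$.

**Stage 1.** List $\mathcal X\setminus S$ in the chair's order and cut it into consecutive blocks of size $L$, the last possibly shorter. Have the committee rank each block, by any method.

There are at least $\delta(n-\delta n-1)-1\ge\delta n/2\ge2q$ full blocks. Let $P$ consist of the lowest-ranked members of the first $2q$ blocks. These supply $q$ spare votes. Let $A$ consist of $S$ and the highest-ranked member of each block. These are the undefeated alternatives. Let $M=\mathcal X\setminus(A\cup P)$. Since
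$$
|A\cup P|\le2(\delta n+1)+2q\le3\delta n,
$$
the fraction of pairs not contained in $M$ is at most $6\delta$.

**Stage 2.** The chair maintains a provisional ranking $Q$ of $M$. Initially it puts the blocks in her order and ranks each internally as in Stage 1. While some pair adjacent in $Q$ is unranked, she offers one such pair. If the higher member wins, $Q$ is unchanged. Otherwise she records a *defeat* and swaps the pair in $Q$.

Swapping an adjacent unranked pair contradicts no earlier decision, so $Q$ always agrees with all decisions about $M$. When the stage ends, $M$ is ranked as in $Q$. After $D$ defeats, say that the *level* is $\lfloor D/B\rfloor\in\{0,\dots,L\}$.

**Stage 3.** For $x\in A$, let $E_x$ be the plan that runs the amendment procedure on a fixed list of $A$ beginning with $x$, and then finishes the meeting. Let $T_L$ be any one of these plans, and define
$$
T_\ell=\bigvee_{x\in A}\,(T_{\ell+1}\vee E_x)\qquad\text{for }\ell=L-1,\dots,0. \tag{3}
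$$
Each $T_\ell$ has depth at most $q$. The chair follows $T_\ell$ if Stage 2 ended at level $\ell$.

Now fix any result of Stage 1 and any backward-induction assignment of outcomes.

**Claim 1.** *The value $t_\ell$ of $T_\ell$ does not depend on the results of Stage 2, and $t_\ell$ beats $t_{\ell+1}$ for each $\ell<L$.*

*Proof.* After Stage 2, all rankings that remain possible agree on $M$, so they are within $6\delta\le\eta$ of each other. Hence (2) holds, and values are determined by $A$ and $W$. The scan for $E_x$ retains $x$. It retains at least one more entry, because some member of $S$ beats $x$. So the value of $E_x$ beats the type of $x$, by Lemma 1. Each term in (3) has a value that equals or beats $t_{\ell+1}$, and it beats $t_{\ell+1}$ when $x$ is of that type. Apply Lemma 2(a). □

**Claim 2.** *From any history in Stage 2, or at its end, the path to the assigned outcome never raises the level.*

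*Proof.* Use backward induction. Consider a vote held after $D$ defeats, at level $\ell$. If one more defeat would not raise the level, the claim follows from the induction hypothesis for both successors.

Suppose instead that $D+1\ge(\ell+1)B$, and let $Q$ be the current provisional ranking. If the chair wins this vote, then by induction she suffers no further defeat. The outcome ranks $M$ as $Q$ does and has top type $t_\ell$.

If she loses, then by induction Stage 2 ends at level $\ell+1$, so the top type is $t_{\ell+1}$. The final number $D'$ of defeats satisfies $D'<(\ell+2)B\le D+1+B$. The outcome therefore differs from $Q$ on at most $D'-D\le2B$ pairs in $M$.

The two outcomes are within $2\delta+6\delta\le\eta$ of each other, and $t_\ell$ beats $t_{\ell+1}$. A majority strictly prefers the first, so the chair wins the vote. □

By Claim 2, the chair suffers fewer than $B$ defeats in equilibrium. The initial $Q$ disagrees with $\succ$ only within blocks, hence on a fraction at most $(L-1)/(n-1)\le\delta$ of all pairs. Defeats add at most $\delta$, and pairs not contained in $M$ add at most $6\delta$. Thus $\Delta(R,\succ)\le8\delta\le\eta$, whatever the result of Stage 1. ∎

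### 5.3 The need for many cycles

The number $k$ in Theorem 1 must grow as $\eta$ falls, at least as fast as a multiple of $\eta^{-1/2}$.

**Proposition 1.** *Fix an integer $k\ge1$, and let $\eta=1/(2000k^2)$. For all large $n$ and every lottery, there is an $\eta$-top-minded committee in which each alternative is beaten by at least $k$ others, and whose unique equilibrium outcome $R$ satisfies $\Delta(R,\succ)\ge1/3$ with probability at least $1/2$.*

The proof is in Appendix B.1.

## 6 Vanishing regret under every majority will

In this section, types are singletons. A *Condorcet winner* of a set is a member that beats all other members.

### 6.1 Lexicographic voters

Remove the Condorcet winner of $\mathcal X$, if there is one, then that of the remainder, and so on for as long as possible. Let $K$ be the list of removed alternatives, and let $Y=\mathcal X\setminus K$. Then $Y$ is empty or has no Condorcet winner. Let $R^W$ be the ranking that begins with $K$ and continues with $Y$ in the chair's order. In particular, $R^W$ is her ideal ranking if $\mathcal X$ has no Condorcet winner.

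**Observation 1.** *$R^W$ is more aligned than the outcome of any strategy, whether voters are sincere or strategic and lexicographic.*

Thus $R^W$ bounds what a fully informed chair could achieve. An uninformed chair nearly attains the bound.

**Theorem 2.** *There is an absolute constant $C$ such that for every $n$, some lottery over strategies has the following property. For every lexicographic committee, with probability at least $1-Cn^{-1/7}$, the equilibrium outcome coincides with $R^W$ after at most $Cn^{6/7}$ alternatives are deleted from both.*

Both results are proved in Appendix A. The following example shows what must be overcome.

**Example.** Three alternatives form a cycle and beat all others, which the voters unanimously rank in the reverse of the chair's order. The three must stay undefeated while the others are sorted, or she has no threat left. A small random sample will almost certainly miss them.

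She therefore uses spare votes to let the committee *name* a few alternatives to be set aside. It would like to name the wrong ones. She follows each possible answer with a test, built so that every answer that would frustrate her puts one and the same alternative $z$ first. A correct answer leads to nearly her own ranking, headed by an alternative that beats $z$. A majority then prefers to answer correctly, although the chair does not know which alternative $z$ is.

### 6.2 Sincere voters

Regret-freeness in the sense of Curello and Sinander means that no other reachable ranking is more aligned. It does not bound the number of pairs that the chair loses through ignorance. Under sincere voting, that loss can be almost total.

**Proposition 2.** *There is an absolute constant $C$ such that for every $n$ and every lottery, some majority will without a Condorcet winner has the following property. Under sincere voting, some strategy's outcome disagrees with $\succ$ on at most $n$ pairs, while the lottery's outcome agrees with $\succ$ on at most $Cn$ pairs in expectation.*

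### 6.3 Approximation and randomisation

Exact regret-freeness does not survive strategic voting, and Theorem 2 needs its lottery.

**Proposition 3.** *For every strategy:*

(a) *there is a lexicographic committee under which another strategy has a different and more aligned outcome;*

(b) *there is a lexicographic committee with no Condorcet winner under which the outcome ranks $n-3$ alternatives in exactly the reverse of the chair's order.*

Propositions 2 and 3 are proved in Appendix B.

## 7 Concluding remarks

Under sincere voting, a cycle gives the chair discretion only over alternatives that are linked by cycles. Under strategic voting, that discretion can become a threat, which she may attach to any other question. For the committees studied here, a small amount of disagreement over first place can thus cost the members control of almost the whole ranking, and the chair's ignorance does not protect them.

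I have not tried to optimise the rates or to make the agendas simple. It remains open whether similar results hold without commitment, or when voters are uncertain about one another's preferences.

## Appendices

## A Proofs of Observation 1 and Theorem 2

### A.1 Proper histories

Call a history *proper* if every vote involving a member of $K$ has gone according to $W$. At a proper history, only earlier members of $K$ can be ranked above a member of $K$. So a terminal history is proper exactly if its ranking begins with the list $K$.

A lexicographic majority prefers any ranking that begins with $K$ to any that does not. By backward induction, the outcome at every proper history begins with $K$. Sincere voting also generates a proper history. Since $R^W$ agrees with all such rankings on pairs that meet $K$, and with $\succ$ on all other pairs, Observation 1 follows. ∎

From now on, discard improper branches and regard votes involving $K$ as forced. Call the highest-ranked member of $Y$ the *leader*. Two outcomes with different leaders first differ at position $|K|+1$. So (2) holds at every unforced vote, with the leader in place of the top type. The *value* of a plan now means its leader, and Lemmas 1 and 2 apply within $Y$. Note that two members of $Y$ can become ranked only through votes within $Y$.

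### A.2 The lottery and the opening votes

We may assume that $n$ is large. Set
$$
\delta=n^{-1/7},\quad h=\lceil\delta^{-2}\rceil,\quad\Lambda=\lceil h\log_2n\rceil,\quad q=(h+3)(\Lambda+h),\quad r=2\lceil\delta^{-1}\ln n\rceil .
$$
Draw $2q$ disjoint groups of $r$ alternatives uniformly at random. Their union $G$ has size $O(n^{5/7}\log^2n)$. Then form a list $S$ from $\lceil\delta n\rceil$ independent uniform draws from $\mathcal X\setminus G$. The strategy will depend only on these draws.

If $|Y|<\delta n$, the theorem follows by deleting $Y$. Assume therefore that $|Y|\ge\delta n$.

**Lemma 3.** *For any $x\in V\subseteq\mathcal X$, some chain in $V$ starts with $x$, has at most $1+\log_2n$ entries, and is extended by no member of $V$.*

*Proof.* Among the members of $V$ that extend the current chain, append one that is beaten by fewer than half of them. If there were $m$ such members, at most $(m-1)/2$ remain. Initially $m\le n-1$. ∎

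**Lemma 4.** *With probability $1-O(\delta)$:*

(i) *each group contains at least two members of $Y$;*

(ii) *each member of $Y$ is beaten by a member of $Y\setminus G$;*

(iii) *fewer than $h$ members of $Y\setminus G$ extend the chain retained in scanning the entries of $S$ that lie in $Y$.*

*Proof.* (i) Each half of a group misses $Y$ with probability at most $(1-\delta)^{r/2}\le1/n$. There are $4q=O(\delta n)$ halves.

(ii) Take a chain as in Lemma 3 with $V=Y$, together with a member of $Y$ that beats its last entry. Every member of $Y$ is beaten by one of these alternatives. They meet $G$ with probability at most $(2+\log_2n)|G|/n=O(\delta)$.

(iii) Fix $G$. Let $N_t$ be the set of members of $Y\setminus G$ that beat everything retained from the first $t$ draws. Drawing $x\in N_t$ removes from this set both $x$ and everything that $x$ beats. The expected number removed is therefore at least $|N_t|(|N_t|+1)/(2n)$. By Jensen's inequality, $a_t=\mathbb E|N_t|$ satisfies $a_{t+1}\le a_t-a_t^2/(2n)$. So $1/a_t$ rises by at least $1/(2n)$ at each step, and $a_t\le2n/t$. By Markov's inequality, (iii) fails with probability at most $2/(\delta h)\le2\delta$. ∎

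Assume (i)–(iii). The chain in (iii) is non-empty, since $|Y\setminus G|\ge h$.

The chair first has each group ranked. Let $P$ consist of the lowest-ranked member of each group. She then has $G\setminus P$ ranked, and we call the resulting ordered set $\Gamma$. Fix any proper history at the end of these votes. It suffices to prove the conclusion for the outcome at this history.

By (i), each member of $P$ lies in $Y$ and is ranked below a member of $Y\cap\Gamma$. So $P$ supplies $q$ unforced spare votes, and none of its members can be the leader.

The *queues* are $\Gamma$ and the singletons $\{x\}$ with $x\notin G$. No two members of different queues are ranked, and spare votes preserve this. The *head* of a queue is its highest member of $Y$, if it has one. Let $A$ be the set of heads: it consists of $Y\setminus G$ and the head of $\Gamma$. To scan a list of queues is to scan their heads. Repeated entries do not affect a scan, so a list can be padded to length $h$ by repetition.

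### A.3 Merging queues

The chair does not know $Y$, so she cannot identify the heads. The following procedure gets around this.

To *merge* a list of all the queues, keep only the first occurrence of each and proceed in passes. In each pass, take the highest member not yet *placed* from each queue that has one. Run the amendment procedure on these alternatives, treating an already ranked pair as won by its higher member. Declare the final winner placed. Once all queues are exhausted, finish the meeting in any way.

**Lemma 5.** *The value of a merge is the last entry retained in scanning its list.*

*Proof.* While some member of $K$ is unplaced, the earliest such member enters the pass and wins it. So the first $|K|$ passes place $K$.

In any of these passes, once a member of $K$ has entered, all remaining votes are forced. Until then the entrants are heads, and they enter in the same order as in the amendment procedure on the list of heads. Comparisons made in earlier passes are repeated with the same results. Pass $|K|+1$ completes that procedure. Its winner is above all other heads, hence above the rest of $Y$, and so is the leader.

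The unforced votes that determine the leader are thus exactly those of the amendment procedure on the heads. Apply Lemma 1. ∎

For a list $H$ of queues, scan the concatenation $(S,H)$. Let $c(H)$ be the last entry retained, let $N(H)$ be the set of members of $A$ that extend the retained chain, and put
$$
Z(H)=N(H)\cup\{c(H)\}.
$$
Any scan of members of $A$ that begins with the heads of $(S,H)$ ends in $Z(H)$. Moreover $N(H)\subseteq N(\varnothing)$ and $Z(H)\subseteq Z(\varnothing)$. By (iii), allowing for the head of $\Gamma$, we have $|N(\varnothing)|\le h$.

Let $\operatorname{Merge}(H)$ be the plan that merges the list $(S,H,\text{all queues in a fixed order})$, and let $m(H)$ be its value. Write $m(H,J)$ for the value when $H$ is followed by another list $J$. If $N(H)$ is empty, then $m(H,J)=c(H)$ for every $J$. Otherwise $m(H,J)\in N(H)$ for every $J$.

### A.4 A sequence that nothing in $Z(H)$ survives

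**Lemma 6.** *For each list $H$, there are plans of depth at most $h(\Lambda+h)$, defined without reference to $W$, whose values $y_1(H),\dots,y_h(H)$ have these properties:*

(a) *each equals $m(H,J)$ for some list $J$, possibly empty;*

(b) *each equals or beats every earlier one;*

(c) *no member of $Z(H)$ beats them all.*

*Proof.* Define the values by
$$
y_1=m(H),\qquad y_{j+1}=\bigvee_J\bigl[\,m(H,J)\triangleright(y_1,\dots,y_j)\,\bigr],
$$
where $J$ ranges over the at most $n^h$ lists of $h$ queues. The same formulas, with plans in place of values, define the plans. Each step adds at most $\Lambda+h$ to the depth.

Suppose that (a) and (b) hold up to $j$. By Lemma 2(b), the term indexed by $J$ is $m(H,J)$ if this beats all of $y_1,\dots,y_j$, and is $y_j$ otherwise. So by Lemma 2(a), $y_{j+1}$ beats all of $y_1,\dots,y_j$ if some $m(H,J)$ does, and equals $y_j$ otherwise. This gives (a) and (b).

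For (c), note first that $c(H)$ does not beat $y_1$. Suppose that some $v\in N(H)$ beats every $y_j$. All the $y_j$ then lie in $N(H)$. I claim that $(y_1,\dots,y_j)$ is a chain for each $j$. Given this for some $j<h$, let $J$ list the queues of $y_1,\dots,y_j$. The scan defining $m(H,J)$ retains all of them. It retains a further entry too, since $v$ extends the chain obtained so far. Hence $m(H,J)$ beats all of $y_1,\dots,y_j$, and so does $y_{j+1}$, proving the claim.

Thus $y_1,\dots,y_h,v$ are $h+1$ distinct members of $N(\varnothing)$, a contradiction. ∎

Put $z=y_h(\varnothing)$. For any list $H$, define
$$
w_0(H)=y_h(H),\qquad w_j(H)=w_{j-1}(H)\vee y_j(\varnothing)\quad\text{for }j=1,\dots,h,
$$
and let
$$
U(H)=\bigl(y_1(H),\dots,y_h(H),w_1(H),\dots,w_h(H)\bigr).
$$
These too are the values of plans defined without reference to $W$.

**Lemma 7.** *Each entry of $U(H)$ equals or beats its predecessor, the last entry is $z$, and no member of $Z(H)$ beats every entry. If $Z(H)=\{z\}$, then every entry is $z$.*

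*Proof.* The first and third assertions follow from Lemma 6 and the definition of $\vee$. Since $y_h(H)\in Z(\varnothing)$, it does not beat every $y_j(\varnothing)$. So $w_h(H)=z$ by Lemma 2(b). If $Z(H)=\{z\}$, then every $y_j(H)$ is $z$. Every $w_j(H)$ is then $z$ as well, because $z$ equals or beats each $y_j(\varnothing)$. ∎

### A.5 The strategy

Let $H$ and $J$ be lists of $h$ queues. Their *bulk* is the set of alternatives outside $G$ that occur in none of $S$, $H$ and $J$.

The plan $\operatorname{Offer}(H,J)$ first has the bulk ranked, by any method, turning it into a single queue. It then merges the queues. In each pass it uses the *reward list*
$$
(J,S,H,\Gamma,\text{bulk})
$$
if the unplaced members of the bulk are ranked in the chair's order, and the *threat list*
$$
(S,H,J,\Gamma,\text{bulk})
$$
otherwise. Say that the committee *complies* if it ranks the members of the bulk that lie in $Y$ in the chair's order.

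**Lemma 8.** *In $\operatorname{Offer}(H,J)$, the leader is the last entry retained from the reward list if the committee complies. Otherwise the leader lies in $Z(H)$.*

*Proof.* Without compliance, the first $|K|+1$ passes all use the threat list. The head of the bulk belongs to $A$, so Lemma 5 puts the leader in $Z(H)$.

With compliance, the threat list is used only while the bulk has an unplaced member of $K$. The bulk is last in the list, so in such a pass a member of $K$ enters first and every vote is forced. Once the reward list has been used, it is used in all later passes. The proof of Lemma 5 applies to these passes. ∎

Finally, let
$$
\operatorname{Test}(H,J)=\operatorname{Offer}(H,J)\triangleright U(H),
$$
where the entries of $U(H)$ stand for their plans. After the opening votes, the chair follows
$$
\bigvee_{H,J}\operatorname{Test}(H,J), \tag{4}
$$
with $H$ and $J$ ranging over all lists of $h$ queues. This plan makes no reference to $W$. Its depth is at most $2\Lambda+2h+h+h(\Lambda+h)\le q$, so there are enough spare votes.

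**Claim 1.** *If the value of $\operatorname{Test}(H,J)$ is not $z$, then it beats $z$, and its outcome is a compliant outcome of $\operatorname{Offer}(H,J)$.*

*Proof.* By Lemmas 2(b) and 7, the value of $\operatorname{Offer}(H,J)$ must beat every entry of $U(H)$. So its outcome is that of the test, and its value beats $z$ and lies outside $Z(H)$. By Lemma 8, the committee complies. □

**Claim 2.** *Some test has a value that beats $z$.*

*Proof.* By Lemma 6(a), $z=m(J_0)$ for some list $J_0$. In the corresponding scan, the entries retained after $S$ lie in $N(\varnothing)$, so there are at most $h$ of them. Let $H$ list their queues in order, padded with repetitions of an entry of $S$. Scanning $(S,H)$ yields the same chain, which no member of $A$ extends. Hence $Z(H)=\{z\}$.

By Lemma 3, there is a chain in $A$ of at most $h$ entries that starts with $z$ and is extended by no member of $A$. Let $J$ list its queues. By (ii), its last entry $z'$ is not $z$, so $z'$ beats $z$.

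By Lemma 8, the leader in $\operatorname{Offer}(H,J)$ is $z'$ if the committee complies and $z$ otherwise. Compliance occurs along some proper history, since every ranking of the bulk can result from the votes on it. By Lemma 2(a), the value of the offer is $z'$. Every entry of $U(H)$ is $z$ by Lemma 7, so the value of the test is $z'$ too. □

By the two claims and Lemma 2(a), the value of (4) beats $z$. Its outcome therefore comes from a test whose value is not $z$, and is compliant by Claim 1. This outcome begins with $K$ and ranks the members of the bulk that lie in $Y$ in the chair's order. So it coincides with $R^W$ on the bulk, which omits at most
$$
|G|+\lceil\delta n\rceil+2h=O(n^{6/7})
$$
alternatives. Together with Lemma 4, this proves Theorem 2. ∎

## B Proofs of the propositions

### B.1 Proof of Proposition 1

By averaging, it suffices to fix a strategy and draw the committee at random, independently of that strategy.

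Draw a ranking $R^*$ uniformly, and let $a=\operatorname{top}R^*$. Draw a uniform $k$-element set $D\subseteq\mathcal X\setminus\{a\}$. Let $W$ be a majority will, depending only on $(a,D)$, in which $a$ is beaten exactly by $D$ and every alternative is beaten by at least $k$ others.

Let the majority compare rankings lexicographically according to $W$, except that $R^*$ beats every ranking other than those that both have their top in $D$ and lie within distance $\eta$ of $R^*$. By McGarvey's theorem, applied to the set of rankings, some committee has this majority relation. It is $\eta$-top-minded.

Follow the path from the root to the leaf $R^*$. At each vote, call the outcome of the other branch the *rival*. Then $R^*$ is the equilibrium outcome unless some rival has its top in $D$ and lies within $\eta$ of $R^*$.

Let $m=\lfloor n/(4k)\rfloor$. Consider the first history on the path at which exactly $m$ alternatives other than $a$ are undefeated. These alternatives are determined by $R^*$, so they meet $D$ with probability at most $km/(n-1)\le1/3$. If they miss $D$, no rival from then on has its top in $D$.

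Now condition on $a$, $D$ and an earlier history on the path. Then $R^*$ is uniform among the rankings with top $a$ that are consistent with this history. The rival is one of two fixed rankings, namely the outcomes of the two branches under purely lexicographic comparison. I claim that for any fixed ranking $R$, the conditional probability that $\Delta(R^*,R)\le\eta$ is $e^{-\Omega(m)}$.

Choose $m$ undefeated alternatives other than $a$, and condition further on how $R^*$ orders all the rest. Each chosen alternative is constrained only to lie below $a$ and above the highest alternative, if any, that the history ranks below it. Insert them one at a time, the most constrained first. The $j$th has at least $j$ admissible positions, and these do not depend on earlier choices. The insertion positions are therefore independent and uniform.

Compare the $j$th insertion position with that alternative's position under $R$ among the alternatives then present. The insertion creates at least as many disagreements with $R$ as the absolute difference between these positions. For $j>m/2$ and $m\ge8$, the difference is at least $m/16$ with probability at least $1/2$. By Hoeffding's inequality, this happens for at least $m/8$ indices, except with probability $e^{-\Omega(m)}$. There are then at least $m^2/128$ disagreements, which exceeds $\eta\binom n2$ for large $n$. This proves the claim.

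The path has at most $\binom n2$ votes. So $R^*$ is the outcome with probability at least $2/3-o(1)$. Being uniform, it satisfies $\Delta(R^*,\succ)\ge1/3$ with probability $1-o(1)$. ∎

### B.2 Proof of Proposition 2

Again fix a strategy and randomise the majority will. Cut $1,\dots,n$ into consecutive groups of five, leaving at most four alternatives over. Permute the middle three members of each group uniformly and independently, obtaining a list $v_1,\dots,v_n$. Let $v_i$ beat $v_{i+1}$, and let $v_j$ beat $v_i$ whenever $j>i+1$. There is no Condorcet winner. An informed chair reaches the ranking $v_1,\dots,v_n$ by offering its consecutive pairs, and this ranking disagrees with $\succ$ on at most $n$ pairs.

Let $R$ be the outcome of the fixed strategy. Adjacent alternatives in $R$ must have been voted on, so each beats the next. Moving down $R$, the index of $v$ can therefore rise by only one at a time. If $i<j$ and $v_i$ is above $v_j$, the stretch of $R$ between them must be exactly $v_i,v_{i+1},\dots,v_j$, since a fall in the index would force a repetition.

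Every group contained in such a stretch has had an internal vote, and all its internal votes were between consecutive $v$'s. Call a group *lucky* if it has an internal vote and the first is between consecutive $v$'s. Only a group's internal votes reveal anything about its permutation. So, conditional on the preceding history, its first internal vote makes it lucky with probability at most $2/3$. Any $m$ specified groups are thus all lucky with probability at most $(2/3)^m$.

Positions $i$ to $j$ contain at least $(j-i-7)/5$ whole groups. The expected number of pairs $i<j$ with $v_i$ above $v_j$ is therefore at most
$$
n\sum_{t\ge1}(2/3)^{(t-7)/5}=O(n).
$$
At most $n$ other pairs can agree with $\succ$. Averaging over the lottery gives the required $W$. ∎

### B.3 Proof of Proposition 3

Let the first vote be on $x\succ y$. Choose a third alternative $z$, and let $x\mathrel Wy\mathrel Wz\mathrel Wx$. Let $W$ order the other alternatives in the reverse of $\succ$, and write $\rho$ for that order.

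For (b), let $x$, $y$ and $z$ beat all the others. If $x$ wins the first vote, the ranking $(z,x,y,\rho)$ is majority-preferred to every other that remains possible, so it is the outcome. If $y$ wins, the same is true of $(y,z,x,\rho)$. Since $y$ beats $z$, the equilibrium outcome is $(y,z,x,\rho)$.

For (a), let the others beat $x$, $y$ and $z$ instead. The same argument gives the outcome $(\rho,y,z,x)$. By symmetry, other first votes give $(\rho,x,y,z)$ and $(\rho,z,x,y)$. If $x\succ y\succ z$ or $z\succ x\succ y$, one of these ranks the triple exactly as the chair wishes. Otherwise $x\succ z\succ y$, so the original outcome gets all three pairs wrong and both of the others are more aligned. ∎
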